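\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\begin{center}
{\Large \textbf{One Curve and One Coin: \\ A Short Proof of the MTE Bounds under Misclassification}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract:} \citet{Possebom2021} bounds the marginal treatment effect (MTE) of a misclassified treatment and shows that his bounds are sharp for binary outcomes. I give a short, self-contained proof of both results. The true MTE, the naive estimand and every candidate MTE are slopes of the same outcome regression, drawn against different propensity scores. Sharpness then takes one coin flip whose mean is that slope, in place of a six-step construction. A separate argument strengthens sharpness from matching a derivative to matching the whole distribution of the data, and covers any integrable outcome.

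\section{Introduction}\label{Sintro}

When treatment status is recorded with error, the first stage that a researcher estimates is the wrong one. The local instrumental variable (LIV) estimand then differs from the marginal treatment effect (MTE). \citet{Possebom2021} shows what can still be learned, even if the recording error depends on the instrument. If the slopes of the true and the recorded propensity scores agree within a factor $c$, so do the MTE and the LIV estimand (his Propositions 1 and 2). For a binary outcome, the set of MTE functions generated by the admissible propensity scores is sharp (his Proposition G.1).

In this paper, I prove both halves of this theorem under the original assumptions. The proof uses one object: the outcome regression drawn as a function of a propensity score. Its slope is the MTE for the true score, the LIV estimand for the recorded score, and a candidate MTE for a candidate score. Comparing the first two slopes gives the bounds, with no cases for the sign of the estimand or the choice of norm.

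The main simplification concerns sharpness, the longer half of the original argument. That proof has six steps. One of them, in seven parts, factors a joint density and defines the potential outcomes according to the sign of the candidate MTE. Two further calculations verify the target parameter and the data restriction. I instead let the individual treatment effect be a $\pm1$ coin whose mean is the candidate slope. One formula defines the model, and one identity verifies both requirements.

The original notion of sharpness matches only the derivative of the outcome regression (his Remark G.1). As a supplement, I show that the entire distribution of the data can be matched. The reason is that only the agents affected by the treatment need to keep their treatment status. The short proof does not depend on this supplement.

Several ingredients come from earlier work. The identity behind the bounds is due to \citet{Heckman1999}; see also \citet{Heckman2006}. It is used by \citet{Possebom2021} and, as a limit of Wald ratios, by \citet[Section 3.2]{Ban2026}. For that half of the theorem, I claim a shorter derivation and no new idea. My sharpness proof shares with Possebom's, the only earlier one that I know, the use of a uniform latent variable and the inversion of the candidate score. Writing a number in $[-1,1]$ as the mean of a $\pm1$ coin is a standard device, and the bound on the slope is the testable restriction of \citet{Frandsen2023}.

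The supplement is closest to \citet{Ura2018}. With a binary instrument, he bounds the share of compliers by a total variation distance and proves that the resulting bounds are sharp. My condition for matching the data is the continuous-instrument version of his inequality. \citet{Tommasi2024} extend his bounds to discrete instruments. \citet{Ban2026} obtain sharp bounds on the propensity score under independence restrictions on the recording error, which I do not impose. \citet{Coulibaly2024} characterize the distributions compatible with the model when the treatment is observed.

Section \ref{Sframework} sets out the model, Section \ref{Sbounds} states the results and contains the complete short proof, and Section \ref{Sconclusion} concludes. The appendices prove the supplement and treat one technical point.

\section{Econometric Framework}\label{Sframework}

The outcome $Y$ and the true treatment $D$ satisfy
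\begin{equation}\label{EqModel}
Y = Y_0 + (Y_1 - Y_0)\,D, \qquad D = \ind{U \le P_D(Z)},
\end{equation}
where $Y_0$ and $Y_1$ are potential outcomes, $U$ is latent, and $Z$ is an instrument with support $\Zs \subseteq \mathbb{R}$. The data are $(Y,T,Z)$, where $T$ is a binary record of $D$ that may be wrong. Write $\mu(z) \coloneqq \E[Y \mid Z=z]$ and $P_T(z) \coloneqq \Prob[T=1 \mid Z=z]$. The assumptions below are Assumptions 1--6 and G.1 of \citet{Possebom2021}. The first four are maintained throughout.

\begin{assumption}\label{A1}
$Z$ is independent of $(Y_0,Y_1,U)$.
\end{assumption}

\begin{assumption}\label{A2}
The derivatives $P_D'$ and $P_T'$ exist and never vanish on $\Zs$.
\end{assumption}

\begin{assumption}\label{A3}
$U$ is absolutely continuous, and is normalized to be uniform on $[0,1]$, with $0 \le P_D \le 1$.
\end{assumption}

\begin{assumption}\label{A4}
$Y_0$ and $Y_1$ are integrable.
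\end{assumption}

The other three place increasingly strong restrictions on the ratio $\rho \coloneqq P_D'/P_T'$.

\begin{assumption}\label{A5}
$\rho > 0$ on $\Zs$.
\end{assumption}

\begin{assumption}\label{A6}
$1/c \le \rho \le c$ on $\Zs$, for a known $c \ge 1$.
\end{assumption}

\begin{assumption}\label{A7}
There are a known $c \ge 1$ and a known set $\mathcal{A}$ of pairs $(a,b)$, with $a\colon \Zs \to [1/c,c]$ and $b \in \mathbb{R}$, such that $P_D = q_{a,b}$ for some $(a,b) \in \mathcal{A}$. Here
\[
q_{a,b}(z) \coloneqq b + \int_{\Zs \cap (-\infty,z]} a(s)\,P_T'(s)\,ds .
\]
\end{assumption}

I also keep three conventions on which the original arguments rely. The support $\Zs$ is an interval, as Rolle's Theorem requires. The regression $\mu$ is differentiable, as the definition of the LIV estimand requires. Finally, $q_{a,b}' = a P_T'$ on $\Zs$.\footnote{Appendix \ref{AppKinks} covers the case in which this equality holds only almost everywhere. Derivatives at the endpoints of an interval are one-sided.}

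\section{Partial Identification of the MTE}\label{Sbounds}

The target is the MTE function $\theta(z) \coloneqq \E[Y_1 - Y_0 \mid U = P_D(z)]$. To evaluate a conditional expectation at a point, one must choose a version of it. I use the version implicit in every LIV calculation:
\[
\theta = G' \circ P_D, \qquad\text{where}\quad G(u) \coloneqq \E\big[(Y_1 - Y_0)\,\ind{U \le u}\big]
\]
and the derivative is taken within $P_D(\Zs)$. This agrees with the continuous version whenever there is one. The existence of $G'$ is proved below. The two forms of the LIV estimand are
\[
f(z) \coloneqq \frac{\mu'(z)}{P_T'(z)} \qquad\text{and}\qquad \tilde f(p) \coloneqq \frac{d}{dp}\,\E[Y \mid P_T(Z) = p].
\]

Two observations drive the proofs. First, setting $Z=z$ in Equation \eqref{EqModel} and using independence gives
\begin{equation}\label{EqMu}
\mu = \E[Y_0] + G \circ P_D .
\end{equation}
Second, a function $q$ whose derivative never vanishes on $\Zs$ is injective by Rolle's Theorem, and its inverse is differentiable. The outcome regression drawn against $q$ is therefore well defined, and the chain rule gives its slope:
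\begin{equation}\label{EqSlope}
h_q \coloneqq \mu \circ q^{-1}, \qquad h_q' \circ q = \mu'/q' .
\end{equation}

\begin{proposition}[Bias of the LIV estimand]\label{PropLIV}
Under Assumptions \ref{A1}--\ref{A4}, $\tilde f \circ P_T = f = \rho\,\theta$ on $\Zs$.
\end{proposition}

\begin{proof}
By Equation \eqref{EqMu}, $G = h_{P_D} - \E[Y_0]$ on $P_D(\Zs)$. By definition, $\tilde f = h_{P_T}'$. Equation \eqref{EqSlope} now gives $\theta = \mu'/P_D'$ and $\tilde f \circ P_T = \mu'/P_T' = f$.
\end{proof}

\begin{corollary}[Sign of the MTE]
Under Assumptions \ref{A1}--\ref{A5}, $\theta(z)$ has the sign of $f(z)$ for every $z \in \Zs$.
\end{corollary}

\begin{proof}
We have $f = \rho\,\theta$ and $\rho>0$.
\end{proof}

Bounding $\rho$ also bounds the size of the effect. The functions that lie everywhere between $f/c$ and $cf$ form the set
\[
\Theta_1 \coloneqq \{\, kf \;:\; k\colon \Zs \to [1/c,c] \,\}.
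\]

\begin{proposition}[Uniform bounds]\label{PropOuter}
Under Assumptions \ref{A1}--\ref{A4} and \ref{A6}, $\theta \in \Theta_1$. Moreover,
\[
\|\theta - \tilde\theta\|_d \le \frac{c^2-1}{c}\,\|f\|_d
\]
for every $d \in (0,\infty]$ and every $\tilde\theta \in \Theta_1$, measurable if $d<\infty$. Here $\|\cdot\|_d$ is the $L_d$-norm for finite $d$ and the supremum norm otherwise.
\end{proposition}

\begin{proof}
Take $k = 1/\rho$. Two members of $\Theta_1$ differ pointwise by at most $(c - 1/c)|f|$, and each $\|\cdot\|_d$ is monotone and homogeneous.
\end{proof}

Under Assumption \ref{A7}, the candidate MTE functions are
\[
\Theta_2 \coloneqq \{\, f/a \;:\; (a,b) \in \mathcal{A} \text{ and } 0 \le q_{a,b} \le 1 \,\}.
\]
The next result contains Corollary G.1 and Proposition G.1 of \citet{Possebom2021}. He assumes that all members of $\Theta_2$ lie between $-1$ and $1$, but only the member being attained has to.

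\begin{proposition}[Sharpness]\label{PropSharp}
Under Assumptions \ref{A1}--\ref{A4} and \ref{A7}, $\theta \in \Theta_2$. Conversely, for every $\tilde\theta \in \Theta_2$ with $|\tilde\theta| \le 1$, there are a function $q\colon \Zs \to [0,1]$ and random variables $(\tilde U, \tilde Y_0, \tilde Y_1)$ such that, with $\tilde D \coloneqq \ind{\tilde U \le q(Z)}$ and $\tilde Y \coloneqq \tilde Y_0 + (\tilde Y_1 - \tilde Y_0)\tilde D$:
\begin{enumerate}
\item[(i)] $\tilde Y_0$ and $\tilde Y_1$ are binary, and the new model satisfies Assumptions \ref{A1}--\ref{A4} and \ref{A7};
\item[(ii)] $\E[\tilde Y_1 - \tilde Y_0 \mid \tilde U = q(z)] = \tilde\theta(z)$ for every $z \in \Zs$;
\item[(iii)] $\frac{d}{dz}\E[\tilde Y \mid Z=z] = \mu'(z)$ for every $z \in \Zs$.
\end{enumerate}
\end{proposition}

\begin{proof}
The true pair has $a = \rho$, so $\theta = f/\rho \in \Theta_2$.

For the converse, let $(a,b)$ generate $\tilde\theta$ and put $q = q_{a,b}$. By Equation \eqref{EqSlope}, $h_q' \circ q = f/a = \tilde\theta$. Let $t$ equal $h_q'$ on $q(\Zs)$ and zero elsewhere, so that $|t| \le 1$. Draw $\tilde U$ uniformly from $[0,1]$ and $V$ uniformly from $[-1,1]$, independently of each other and of $Z$, and set
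\begin{equation}\label{EqCoin}
\tilde Y_1 \coloneqq \ind{V \le t(\tilde U)}, \qquad \tilde Y_0 \coloneqq 1 - \tilde Y_1 .
\end{equation}
Part (i) holds by construction. Given $\tilde U$, the coin $\tilde Y_1 - \tilde Y_0$ has mean $t(\tilde U)$. Since $h_q$ is Lipschitz, the new model's function $G$ is therefore
\[
\tilde G(u) = \int_0^u t(s)\,ds = h_q(u) + \text{constant}, \qquad u \in q(\Zs).
\]
Differentiating this identity gives (ii). Inserting it in Equation \eqref{EqMu} for the new model gives $\E[\tilde Y \mid Z=z] = \mu(z) + \text{constant}$, and hence (iii).
\end{proof}

\begin{remark}
The other sharpness results of \citet{Possebom2021} follow too. Equation \eqref{EqCoin} attains the pair $(q,\tilde\theta)$, and so every weighted integral computed from that pair (his Corollary G.2). For a binary instrument (his Proposition F.2), take $q = aP_T$ with $a$ constant, and let $h_q$ be the segment joining $(q(0),\mu(0))$ to $(q(1),\mu(1))$. Its slope is the Wald estimand divided by $a$. The same coin makes this slope the compliers' average effect and reproduces $\mu(1)-\mu(0)$.
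\end{remark}

This completes the proof of the original theorem. Part (iii), however, says nothing about the level of $\mu$ or the joint distribution of $Y$ and $T$. The supplement below closes that gap. Let $L_z$ be the distribution of $Y$ given $Z=z$.

\begin{proposition}[Matching the whole distribution]\label{PropFull}
Suppose that Assumptions \ref{A1}--\ref{A4} and \ref{A7} hold, that $(a,b) \in \mathcal{A}$, and that $q = q_{a,b}$ takes values in $[0,1]$. There is a model with propensity score $q$ that satisfies these assumptions and generates the distribution of $(Y,T,Z)$ if and only if
\begin{equation}\label{EqTV}
|L_z(B) - L_{z'}(B)| \le |q(z) - q(z')| \quad\text{for all } z,z' \in \Zs \text{ and all Borel sets } B.
\end{equation}
Every such model has MTE function $f/a$. If the potential outcomes are binary, the new ones can be taken binary too, and \eqref{EqTV} is equivalent to $|f/a| \le 1$.
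\end{proposition}

\begin{proof}
See Appendix \ref{AppFull}. The argument moves the agents affected by the treatment to the new propensity scale, and uses the remaining agents to make the latent variable uniform again.
\end{proof}

For a binary outcome, the identified set in the usual sense is thus $\{\tilde\theta \in \Theta_2 : |\tilde\theta| \le 1\}$. The weaker definition of sharpness loses no information in that case.

\section{Conclusion}\label{Sconclusion}

Misclassification leaves the outcome regression intact and obscures only the scale against which its slope should be measured. Bounds on the change of scale are therefore bounds on the MTE. They are sharp for binary outcomes because every slope between $-1$ and $1$ is the mean of a coin. For a general outcome, the data allow exactly those admissible scales on which the conditional distribution of the outcome is $1$-Lipschitz in total variation.

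\appendix

\bigskip
\begin{center}
{\Large Supporting Information}
\end{center}

\section{Proof of Proposition \ref{PropFull}}\label{AppFull}

In a model with score $q$, an agent's outcomes at $z$ and $z'$ can differ only if her latent variable lies between $q(z)$ and $q(z')$. This event has probability $|q(z)-q(z')|$, so \eqref{EqTV} is necessary. Proposition \ref{PropLIV}, applied to that model, shows that its MTE function is $f/a$. For a binary outcome, \eqref{EqTV} says that $h_q$ is $1$-Lipschitz, which by Equation \eqref{EqSlope} means $|f/a| \le 1$.

For sufficiency, assume \eqref{EqTV}. Let $J \coloneqq P_D(\Zs)$ and $\varphi \coloneqq q \circ P_D^{-1}\colon J \to [0,1]$. Since $\varphi' \circ P_D = a/\rho \in [c^{-2},c^2]$, the map $\varphi$ is increasing and bi-Lipschitz. All new randomization below is independent of the original variables.

\medskip
\emph{Step 1: Make the affected group as small as possible.} Let $K_d(u,\cdot)$ be the distribution of $Y_d$ given $U=u$, so that
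\begin{equation}\label{EqKernel}
L_z(B) = \int_0^{P_D(z)} K_1(u,B)\,du + \int_{P_D(z)}^1 K_0(u,B)\,du .
\end{equation}
Replace $K_0$ by $K_1$ to the left of $J$, and $K_1$ by $K_0$ to the right of $J$. This leaves Equation \eqref{EqKernel} unchanged.

Given $U=u$, draw $(\tilde Y_0,\tilde Y_1)$ from the maximal coupling of $K_0(u,\cdot)$ and $K_1(u,\cdot)$ \citep[Section I.5]{Lindvall1992}. This coupling puts the common part of the two distributions on the diagonal and draws independently from the two normalized remainders. It is measurable in $u$ and has the given marginals. Under it, the event $R \coloneqq \{\tilde Y_0 \ne \tilde Y_1\}$ has conditional probability
\[
r(u) \coloneqq \sup_B |K_1(u,B) - K_0(u,B)| ,
\]
which is zero outside $J$. Note that $\E|\tilde Y_d| \le \E|Y_0| + \E|Y_1|$, and that binary potential outcomes remain binary.

\medskip
\emph{Step 2: Show that this group fits on the new scale.} For $u<v$ in $J$, \eqref{EqTV} and \eqref{EqKernel} give
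\[
\left| \int_u^v \big(K_1(s,B) - K_0(s,B)\big)\,ds \right| \le \varphi(v) - \varphi(u).
\]
The supremum defining $r$ may be taken over a countable algebra that generates the Borel sets. Lebesgue's differentiation theorem, applied to each $B$ in that algebra, then gives $r \le \varphi'$ almost everywhere on $J$. Let $\lambda$ be Lebesgue measure on $[0,1]$. For every Borel set $A$,
\[
\nu(A) \coloneqq \Prob[R,\ \varphi(U) \in A] = \int_{\varphi^{-1}(A)} r(u)\,du \le \int_{\varphi^{-1}(A)} \varphi'(u)\,du \le \lambda(A).
\]

\medskip
\emph{Step 3: Fill the remaining space.} On $R$, set $\tilde U \coloneqq \varphi(U)$. Off $R$, draw $\tilde U$ independently from the probability measure $(\lambda-\nu)/(1-\Prob[R])$; no draw is needed if $\Prob[R]=1$. Then $\tilde U$ has distribution $\nu + (\lambda - \nu) = \lambda$, and $(\tilde Y_0,\tilde Y_1,\tilde U)$ is independent of $Z$.

On $R$, the new treatment $\ind{\tilde U \le q(Z)}$ equals $D$, because $\varphi$ is strictly increasing and $q = \varphi \circ P_D$. Off $R$, treatment does not affect the outcome. The new outcome is therefore $\tilde Y = \tilde Y_0 + (\tilde Y_1 - \tilde Y_0)D$, whose distribution given $Z=z$ is $L_z$ by Equation \eqref{EqKernel}.

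Finally, given $(\tilde Y,Z) = (y,z)$, let $\tilde T$ equal one with probability $\Prob[T=1 \mid Y=y, Z=z]$ and zero otherwise. Then $(\tilde Y,\tilde T,Z)$ is distributed as $(Y,T,Z)$. The assumptions restrict the recorded treatment only through $P_T$, which is unchanged, so they all hold. \qed

\section{Candidate Scores with Kinks}\label{AppKinks}

If $a$ is merely Borel measurable, $q = q_{a,b}$ may have kinks. The equality $q' = aP_T'$, and with it Assumption \ref{A2} for $q$, can then be required only almost everywhere. With this reading, the coin in Equation \eqref{EqCoin} still proves the converse part of Proposition \ref{PropSharp}.

Indeed, $P_T$ is monotone, so $P_T'$ is integrable and has constant sign. Hence $q$ is strictly monotone and absolutely continuous. Use $t = \tilde\theta \circ q^{-1}$ on $q(\Zs)$ and $t=0$ elsewhere. Then $t$ is a version of $\E[\tilde Y_1 - \tilde Y_0 \mid \tilde U = \cdot\,]$ that satisfies (ii) at every $z$. Substituting $u=q(s)$ gives
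\[
\E[\tilde Y \mid Z=z'] - \E[\tilde Y \mid Z=z] = \int_{q(z)}^{q(z')} t(u)\,du = \int_z^{z'} \mu'(s)\,ds = \mu(z') - \mu(z).
\]
The last equality holds because $|\mu'| = |\tilde\theta\, a P_T'| \le c\,|P_T'|$, and an everywhere differentiable function with an integrable derivative is the integral of that derivative \citep[Theorem 7.21]{Rudin1987}. Thus (iii) also holds at every $z$.

\end{document}
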